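# Exact Growth Rates of the Worst-Case Loss in Repeated Games with an Unknown Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix game with random rewards is played repeatedly, and player 1 knows only that it belongs to a given finite family. Shimkin and Shwartz showed that his worst-case loss over $n$ stages can be kept to $O(\log n)$, and gave a sufficient condition for a bounded loss. We determine the optimal order of the loss in every such model. At each parameter $\theta$ it is $(\log n)^{\alpha(\theta)}$, where $\alpha(\theta)\in[0,1]$ is a rational number defined by a one-stage optimization problem. Every rational number in $[0,1]$ occurs, already with two parameters. A single strategy attains these orders at all parameters, together with the optimal coefficient of $\log n$. In particular, we obtain a necessary and sufficient condition for bounded loss. Optimal actions need not be unique, values may coincide, and information divergences may be infinite.

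## 1 Introduction

This paper concerns the cost of learning an unknown zero-sum game while playing it against an informed opponent. We use the model of Shimkin and Shwartz [15]. The game depends on a parameter from a finite set, and actions and rewards are observed. The loss of player 1 is the amount by which his expected total reward falls short of $n$ times the value of the true game.

Theorem 5.1 of [15] bounds the worst-case loss of a value-biased Certainty Equivalence strategy by $O(\log n)$. Theorem 5.2 there gives a sufficient condition for bounded loss. The sequel [16] identifies and attains the best coefficient of $\log n$. As we recall it, that analysis assumes unique optimal actions in the stage games. We claim no novelty for the coefficient in the cases it covers. When the coefficient vanishes, however, it does not determine how the loss grows.

Without an opponent, the coefficient is given by a linear program [1, 8], following Lai and Robbins [12]. For finite families of bandit problems, Jun and Zhang [10] attain it within a constant factor and obtain bounded loss when it is zero. Recent work on games treats completely unknown matrices, and calls the loss Nash regret. The bounds are $\tilde O(\sqrt n)$ in [14], $O(\log^2 n)$ for $2\times2$ games in [13], $O(\log n)$ for games with a pure optimal row in [9], and $O(\log^2 n)$ for all matrices in [17]. These bounds do not identify the optimal rate in a given finite family.

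One might expect that rate always to be bounded or logarithmic. We show that this is false, and find all the rates that occur. For each $\theta$ we define an exponent $\alpha(\theta)$ and a coefficient $b(\theta)$, and prove the following.

(a) One strategy has loss $O((\log n)^{\alpha(\theta)})$ at every $\theta$. Its loss is also at most $b(\theta)\log n+O((\log n)^\nu)$ for some $\nu<1$, with $\nu=1/2$ if all divergences are finite (Theorem 5.1).

(b) No strategy whose loss is subpolynomial at every parameter can improve a positive exponent $\alpha(\theta)$, or the coefficient $b(\theta)$ (Theorem 4.1).

(c) The possible exponents are exactly the rational numbers in $[0,1]$ (Lemma 3.1 and Proposition 4.2).

Fractional exponents arise because evidence is of two kinds. Some observations change a likelihood ratio by a bounded factor, and about $\log n$ of them are needed to reject a parameter. Others exclude a parameter outright. By giving some of his actions small probabilities, player 2 can trade the cost of one kind against the cost of the other.

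Our strategy uses several known ideas. It favors a plausible parameter of low value and treats ties at a doubly logarithmic threshold, as in [10]. It biases the likelihood, as in [11]. It balances loss against information through an auxiliary game, in the spirit of [5, 6]. The analysis uses semialgebraic asymptotics, an idea that goes back to [2] in game theory.

Section 2 sets up the model and Section 3 contains preliminary estimates. Section 4 gives the lower bound and the examples. The strategy and the main theorem appear in Section 5, and the proof is in Section 6. Section 7 has concluding remarks.

**Notation:** $\mathcal P(S)$ is the set of probability vectors on $S$. For a matrix $M$ we write $M(x,y)=\sum_{i,j}x_iM(i,j)y_j$, identifying pure actions with unit vectors, and $\operatorname{val}M$ is its value. We set $0\cdot\infty=0$ and $\ell_t=1+\log t$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time or on the strategies.

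## 2 The Model

The action sets $\mathcal I,\mathcal J$, the parameter set $\Theta$ and the reward set $\mathcal A\subset\mathbb R$ are finite. At stage $t$ the players simultaneously choose $i_t$ and $j_t$. Player 1 then receives $a_t\sim p_{\theta_0,i_t,j_t}$, where $\theta_0$ is the true parameter. Strategies $\sigma$ of player 1 and $\tau$ of player 2 map the history $h_t=(i_s,j_s,a_s)_{s<t}$ to mixed actions. Player 1's mixed action is denoted $x_t$.

Let $A_\theta$ be the matrix of mean rewards, $v(\theta)=\operatorname{val}A_\theta$, and $d_\theta(i,j)=v(\theta)-A_\theta(i,j)$. Fix an optimal mixed action $x^*(\theta)$ of player 1, and let $Y^*_\theta$ be the optimal set of player 2. The *worst-case loss* is
$$L_n^\sigma(\theta)=\max_\tau E_\theta^{\sigma,\tau}\sum_{t=1}^n d_\theta(i_t,j_t)\ \ge 0 .$$
The maximizing $\tau$ may depend on $\theta$ and $n$. If a matrix $M_t$ is determined by $h_t$, then $M_t(i_t,j_t)$ and $M_t(x_t,j_t)$ have the same expectation.

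The likelihood is $\lambda_t(\theta)=\prod_{s\le t}p_{\theta,i_s,j_s}(a_s)$. For fixed $\sigma,\tau$, the probability of $(h_t,i_t,j_t)$ under $\theta$ is $\lambda_{t-1}(\theta)$ times a factor that does not depend on $\theta$.

For $\theta,k\in\Theta$ and $1\le u\le\infty$ define
$$I_{\theta,k}(i,j)=\sum_a p_{\theta,i,j}(a)\log\frac{p_{\theta,i,j}(a)}{p_{k,i,j}(a)}\in[0,\infty],\qquad I^u_{\theta,k}(i,j)=\min\{I_{\theta,k}(i,j),u\},$$
$$\chi_{\theta,k}(i,j)=\mathbf 1\{p_{\theta,i,j}\ne p_{k,i,j}\},\qquad H(\theta)=\{k:v(k)>v(\theta)\}.$$
The model has *common supports* if all the divergences are finite. As in [15], this is not assumed.

We fix three constants.

- $D\ge1$ is at least the diameter of $\mathcal A$.
- $\delta\in(0,1]$ is at most every positive difference of values and every positive divergence.
- $C_0\ge1$ is such that every positive $p_{\theta,i,j}(a)$ is at least $e^{-C_0}$.

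Then, entrywise, $|d_\theta|\le D$, $I^u_{\theta,k}\ge\delta\chi_{\theta,k}$, and
$$d_\theta\le d_k+v(\theta)-v(k)+D\chi_{\theta,k}.\tag{2.1}$$

The central quantity of the paper is
$$b_\theta(u)=\max\Big\{\sum_{k\in H(\theta)}\mu_k:\ \mu\ge0,\ y\in\mathcal P(\mathcal J),\ \sum_{k\in H(\theta)}\mu_kI^u_{\theta,k}(i,y)\le d_\theta(i,y)\ \ \forall i\Big\}.\tag{2.2}$$
It is zero if $H(\theta)$ is empty. Every feasible $y$ lies in $Y_\theta^*$. In words, $b_\theta(u)$ is the largest total rate at which player 1 can be paid for information without raising the value of the game. Put
$$b(\theta)=b_\theta(\infty),\qquad W_\theta(u)=u\,b_\theta(u),\qquad \pi_\theta(u)=b_\theta(u)+\frac1u=\frac{1+W_\theta(u)}u .$$
For fixed $y\in Y^*_\theta$, finite divergences and $u=\infty$, problem (2.2) is the dual of a linear program of the type in [1, 8]. The optimal loss will turn out to be governed by $W_\theta(\log n)$.

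## 3 Preliminaries: The Price and the Growth of Information

We use two standard facts about semialgebraic sets; see [3]. First, a set defined by a first-order formula in real polynomial inequalities is semialgebraic (Tarski–Seidenberg). Second, a semialgebraic function $f:[1,\infty)\to(0,\infty)$ satisfies $f(u)\sim cu^\xi$ as $u\to\infty$, for some $c>0$ and some rational $\xi$ (Puiseux expansion).

**Lemma 3.1** *For every $\theta$ the following hold.*

*(i) The maximum in (2.2) is finite and attained. Moreover $b_\theta(u)\downarrow b(\theta)$ as $u\to\infty$, and $W_\theta$ is nondecreasing.*

*(ii) There is a rational $\alpha(\theta)\in[0,1]$ such that $1+W_\theta(u)\sim cu^{\alpha(\theta)}$. It equals 1 if and only if $b(\theta)>0$.*

*(iii) $\pi_\theta(u)\le b(\theta)+Cu^{-\kappa}$ for some $\kappa\in(0,1]$. With common supports one may take $\kappa=1$.*

*(iv) If $H(\theta)\neq\emptyset$, the function*
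$$\psi_\theta(u)=\min_{w\in\mathcal P(H(\theta))}\operatorname{val}\Big(A_\theta+\pi_\theta(u)\sum_kw_kI^u_{\theta,k}\Big)-v(\theta)$$
*is positive on $[1,\infty)$ and asymptotic to a positive multiple of a power of $u$.*

**Proof:** We may assume $H(\theta)\ne\emptyset$.

(i) Any $y\in Y_\theta^*$ is feasible with $\mu=0$. Let $(\mu,y)$ be feasible and $k\in H(\theta)$. Some row $i$ satisfies $A_k(i,y)\ge v(k)\ge A_\theta(i,y)+\delta$. For this row $\chi_{\theta,k}(i,y)\ge\delta/D$, so $I^u_{\theta,k}(i,y)\ge\delta^2/D$ and $\mu_k\le D^2/\delta^2$.

The feasible sets for finite $u$ are therefore nonempty and compact. They decrease in $u$, and their intersection is the feasible set for $u=\infty$. This proves the claims about $b_\theta$. Finally, $W_\theta(u)$ is the value of (2.2) with $I^u/u$ in place of $I^u$, and $I^u/u$ is nonincreasing in $u$.

(ii) The function $1+W_\theta$ is semialgebraic and lies between $1$ and $Cu$. Also $W_\theta(u)/u\to b(\theta)$.

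(iii) The function $\pi_\theta(u)-b(\theta)$ is positive, bounded and semialgebraic, and it tends to zero. With common supports it equals $1/u$ for large $u$.

(iv) The minimum is attained at some $w$. If it were nonpositive, an optimal $y$ of player 2 in the corresponding game would make $(\pi_\theta(u)w,y)$ feasible in (2.2). This contradicts $\pi_\theta(u)>b_\theta(u)$. So $\psi_\theta$ is positive, and it is semialgebraic. □

Since $\Theta$ is finite, we take the same $\kappa$ for all parameters. We shall also need a summation rule. If $\beta_t\ge0$ and $\sum_{t\le n}\beta_t\le C\ell_n$ for all $n$, then for each nonzero $\xi\le1$,
$$\sum_{t\le n}\ell_t^{\xi-1}\beta_t\le C'\ell_n^{\max(\xi,0)},\tag{3.1}$$
where $C'$ depends only on $C$ and $\xi$. Indeed, the stages with $2^m\le\ell_t<2^{m+1}$ contribute at most $2C\,2^{m\xi}$.

For the rest of this section fix the true parameter $\theta_0$ and arbitrary strategies. Put
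$$\Lambda_t(\theta)=\log\frac{\lambda_t(\theta_0)}{\lambda_t(\theta)},\qquad m_t(\theta)=\sum_{s\le t}\chi_{\theta_0,\theta}(i_s,j_s).$$
Almost surely $\Lambda_t(\theta)>-\infty$, and
$$\Lambda_t(\theta)<\infty\ \Longrightarrow\ \Lambda_t(\theta)\le C_0m_t(\theta).\tag{3.2}$$

**Lemma 3.2** *There are a constant $c_0>0$ and a random variable $R\ge0$ with $Ee^{R/4}\le C$ such that*
$$\Lambda_t(\theta)\ge c_0m_t(\theta)-R\qquad\text{for all }t\ge0,\ \theta\in\Theta.\tag{3.3}$$
*Consequently, if $z\ge0$ and $\Lambda_{t-1}(\theta)\le z$ for all $t$ in a finite set $S$ of stages, then*
$$\sum_{t\in S}\chi_{\theta_0,\theta}(i_t,j_t)\le1+(R+z)/c_0.\tag{3.4}$$
*Here $S$ and $z$ may be random.*

**Proof:** Choose $c_0$ so that $\sum_a\sqrt{p_{\theta_0,i,j}(a)p_{\theta,i,j}(a)}\le e^{-c_0/2}$ whenever the two distributions differ. Then $\exp\{(c_0m_t(\theta)-\Lambda_t(\theta))/2\}$ is a nonnegative supermartingale starting at 1. Let
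$$R=\max_\theta\sup_{t\ge0}\big(c_0m_t(\theta)-\Lambda_t(\theta)\big).$$
The maximal inequality gives $P(R>z)\le|\Theta|e^{-z/2}$, which bounds $Ee^{R/4}$. For (3.4), apply (3.3) just before the last stage of $S$. □

The next lemma bounds the information gathered while some parameter of higher value is still plausible. Let $\eta_t=\frac12\ell_t^{-1/2}$, and define the exponential weights
$$w_t^\theta(k)=\frac{\lambda_{t-1}(k)^{\eta_t}}{\sum_{k'\in H(\theta)}\lambda_{t-1}(k')^{\eta_t}},\qquad k\in H(\theta).\tag{3.5}$$
They are set to zero if the denominator vanishes. They depend on $\theta$ only through $v(\theta)$.

Suppose that $H=H(\theta_0)$ is nonempty, and abbreviate $w_t=w_t^{\theta_0}$ and $I_k=I_{\theta_0,k}$. Define
$$F_t=\sum_{k\in H:\ I_k(i_t,j_t)<\infty}w_t(k)I_k(i_t,j_t),\qquad F_t^\infty=\sum_{k\in H:\ I_k(i_t,j_t)=\infty}w_t(k),$$
$$U_t=\log t+(2+2|\Theta|)\log\ell_t,\qquad \Omega_t=\Big\{\min_{k\in H}\Lambda_{t-1}(k)\le U_t\Big\}.$$

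**Lemma 3.3** *For every $n$,*
$$E\sum_{t\le n}F_t^\infty\le C,\qquad E\sum_{t\le n}F_t\mathbf 1_{\Omega_t}\le\ell_n+C\ell_n^{1/2}.$$

**Proof:** Suppose $w_t(k)>0$ and $I_k(i_t,j_t)=\infty$. Then the likelihood of $k$ drops to zero at stage $t$ with conditional probability at least $e^{-C_0}$. Such a drop occurs at most once for each $k$. This gives the first bound.

For the second bound and $0<\eta\le1/2$, let
$$J_k^\eta(i,j)=\frac1\eta\Big(1-\sum_ap_{\theta_0,i,j}(a)^{1-\eta}p_{k,i,j}(a)^\eta\Big).$$
By Hölder's inequality this is nonnegative, and it is positive when the distributions differ. At an entry with $0<I_k<\infty$, it is continuous in $\eta$ and equals $I_k+O(\eta)$, so it is bounded away from zero. Hence
$$I_k(i,j)\le(1+C\eta)J_k^\eta(i,j)\qquad\text{whenever }I_k(i,j)<\infty.\tag{3.6}$$

Define
$$Z_t(\eta)=\frac1{|H|}\sum_{k\in H}e^{-\eta\Lambda_t(k)},\qquad \Phi_t(\eta)=-\frac1\eta\log Z_t(\eta).$$
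By the power mean inequality, $\Phi_t(\eta)$ is nonincreasing in $\eta$. Also $\Phi_0=0$ and $\Phi_t(\eta)\le\min_k\Lambda_t(k)+\eta^{-1}\log|H|$.

Fix $n$ and let $U=U_n+\eta_n^{-1}\log|H|$. Put
$$f_\eta(z)=\begin{cases}z,&z\le U,\\ U+\eta^{-1}\big(1-e^{-\eta(z-U)}\big),&U<z\le\infty.\end{cases}$$
This is nondecreasing in $z$, nonincreasing in $\eta$, and at most $U+1/\eta$. The function $Z\mapsto f_\eta(-\eta^{-1}\log Z)$ equals $-\eta^{-1}\log Z$ for $Z\ge e^{-\eta U}$, and follows the tangent line below that point. It is thus convex and decreasing on $[0,\infty)$.

Take $t\le n$ and $\eta=\eta_t$, and write $\bar J_t=\sum_kw_t(k)J_k^{\eta}(i_t,j_t)$. Then
$$E[Z_t(\eta)\mid h_t,i_t,j_t]=Z_{t-1}(\eta)(1-\eta\bar J_t).$$
On $\Omega_t$ we have $\Phi_{t-1}(\eta)\le U$. The tangent inequality at $Z_{t-1}(\eta)$ therefore gives
$$E\big[f_{\eta_t}(\Phi_t(\eta_t))-f_{\eta_t}(\Phi_{t-1}(\eta_t))\big]\ge E[\bar J_t\mathbf 1_{\Omega_t}]=:\beta_t .$$
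Replacing $\eta_t$ by $\eta_{t+1}$ can only increase $f_{\eta_t}(\Phi_t(\eta_t))$. Summing over $t$, we get
$$\sum_{t\le n}\beta_t\le U+1/\eta_n\le\ell_n+C\ell_n^{1/2}.$$
By (3.6), $E[F_t\mathbf 1_{\Omega_t}]\le(1+C\eta_t)\beta_t$. Rule (3.1) with $\xi=1/2$ completes the proof. □

## 4 The Lower Bound

The following bound uses the change of measure of [12]; part (ii) uses it in the form given in [7]. The bound holds for each horizon separately, so it also applies when player 1 knows $n$.

**Theorem 4.1** *Let $H(\theta)\ne\emptyset$, let $\sigma$ be any strategy, and put $\bar L_n=\max_{k\in H(\theta)}L_n^\sigma(k)$.*

*(i) For each $\epsilon\in(0,1)$ there are $c>0$ and $n_0$, independent of $\sigma$, such that for $n\ge n_0$,*
$$\bar L_n\le n^{1-\epsilon}\ \Longrightarrow\ L_n^\sigma(\theta)\ge c\,W_\theta(\log n).$$

*(ii) For all $n$,*
$$L_n^\sigma(\theta)\ge b(\theta)\big[\log n-\log(\bar L_n+\ell_n^2)-C\big].$$

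**Proof:** Take $u=\log n$ with $n\ge3$ for (i), and $u=\infty$ for (ii). Let $(\mu,y)$ attain (2.2), and let $\tau$ play $y$ at every stage. Write $P_\theta,P_k$ for the laws under $(\sigma,\tau)$. By feasibility,
$$L_n^\sigma(\theta)\ge E_\theta\sum_{t\le n}d_\theta(i_t,y)\ge\sum_k\mu_kS_k,\qquad S_k:=E_\theta\sum_{t\le n}I^u_{\theta,k}(i_t,j_t).\tag{4.1}$$
Fix $k\in H(\theta)$. Let $m_t=\sum_{s\le t}\chi_{\theta,k}(i_s,j_s)$ and $\Gamma=\{m_n<\ell_n^2\}$. Note that $E_\theta m_n\le S_k/\delta$.

Let $T$ be the first stage with $m_t\ge\ell_n^2$, or $n$ if that is smaller. Let $\tau'$ play $y$ through stage $T$, and an element of $Y_k^*$ afterwards. Under $k$, the stages after $T$ have nonnegative expected loss. For the other stages, use $d_k\ge d_\theta+\delta-D\chi_{\theta,k}$ and $d_\theta(i,y)\ge0$. Since $\{T\ge t\}$ is determined by $h_t$,
$$L_n^\sigma(k)\ge\delta E_k^{\sigma,\tau'}T-D(\ell_n^2+1)\ge\delta nP_k(\Gamma)-2D\ell_n^2 .$$
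The last step holds because $T=n$ on $\Gamma$, where $\tau$ and $\tau'$ agree. Hence, with $C_1=2D/\delta$,
$$P_k(\Gamma)\le C_1(\bar L_n+\ell_n^2)/n.\tag{4.2}$$

(i) Let $\Gamma'\subset\Gamma$ be the event that $m_n\le\epsilon u/(2C_0)$ and no entry with $I_{\theta,k}=\infty$ is played up to stage $n$. By Markov's inequality,
$$1-P_\theta(\Gamma')\le\frac{S_k}u\Big(1+\frac{2C_0}{\epsilon\delta}\Big).$$
Suppose $S_k\le cu$, with $c$ so small that $P_\theta(\Gamma')\ge1/2$. On $\Gamma'$ we have $\lambda_n(k)\ge e^{-C_0m_n}\lambda_n(\theta)\ge n^{-\epsilon/2}\lambda_n(\theta)$. So $P_k(\Gamma)\ge n^{-\epsilon/2}/2$, which contradicts (4.2) for large $n$. Thus $S_k>cu$ for every $k$, and (4.1) gives (i).

(ii) Let $z=\log\big(n/[C_1(\bar L_n+\ell_n^2)]\big)$, so that $z\le\ell_n$. By (4.1) it suffices to show $S_k\ge z-C$. We may assume $z>0$ and $S_k\le\ell_n$, and then $P_\theta(\Gamma)\ge1-1/(\delta\ell_n)$. By the chain rule, $S_k$ is the divergence between the $n$-stage laws $P_\theta$ and $P_k$. The data processing inequality and (4.2) give
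$$S_k\ge P_\theta(\Gamma)\log\frac1{P_k(\Gamma)}-\log2\ge z-\frac1\delta-\log 2.\qquad\square$$

We next determine which exponents occur.

**Proposition 4.2** *Every rational number in $[0,1]$ equals $\alpha(\theta)$ in some model with two parameters.*

**Proof:** Write the number as $g/s$, with integers $s\ge2$ and $0\le g\le s$. Let $\Theta=\{\theta,k\}$, $\mathcal I=\{0,1,\dots,s\}$ and $\mathcal J=\{1,\dots,s\}$. Column $s+1$ means column 1. The rewards are as follows.

- For $1\le i\le s$, entry $(i,i+1)$ pays $-1$ under both parameters.
- For $1\le i\le g$, entry $(i,i)$ pays $\pm4$. The probability of $+4$ is $1/2$ under $\theta$ and $3/4$ under $k$.
- For $g<i\le s$, entry $(i,i)$ pays $0$ under $\theta$ and $2$ under $k$.
- All other entries, including row 0, pay $0$.

Then $v(\theta)=0$. Mixing rows $1,\dots,s$ uniformly shows that $v(k)\ge1/s$. Let $I_0=\frac12\log\frac43<1$. The constraints in (2.2) are
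$$\mu I_0\,y_i\le y_{i+1}\quad(1\le i\le g),\qquad \mu u\,y_i\le y_{i+1}\quad(g<i\le s).$$
If $\mu>0$, they force all $y_i$ to be positive. Multiplying them gives $\mu^sI_0^gu^{s-g}\le1$. Conversely, if this holds with equality, the constraints can all be solved with equality around the cycle, and $y$ can be normalized. Hence
$$W_\theta(u)=(u/I_0)^{g/s}.\qquad\square$$

Fractional exponents require both infinite divergences and a non-unique optimal action of player 2.

**Proposition 4.3** *If the model has common supports, or if $Y_\theta^*$ is a singleton, then $\alpha(\theta)\in\{0,1\}$. With common supports, $\alpha(\theta)=0$ if and only if*
$$\text{for all }y\in Y_\theta^*\text{ and }k\in H(\theta),\text{ some row }i\text{ has }d_\theta(i,y)=0<I_{\theta,k}(i,y).\tag{4.3}$$

**Proof:** A feasible $\mu$ remains feasible if all but one of its coordinates are set to zero. So $b(\theta)=0$ exactly when, for all $y\in Y_\theta^*$ and $k\in H(\theta)$, some row has either $I_{\theta,k}(i,y)=\infty$ or $d_\theta(i,y)=0<I_{\theta,k}(i,y)$.

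With common supports this is (4.3), and $W_\theta(u)=b(\theta)u$ for large $u$. If $Y_\theta^*=\{y\}$ and $b(\theta)=0$, either alternative forces $\mu_k\le C/u$ in (2.2), so $W_\theta$ is bounded. □

**Discussion:** Consider the example with $g=1$ and $s=2$, and let player 2 choose column 2 with a small probability $\varepsilon$. Rejecting $k$ through row 1 takes about $\log n$ stages, each costing $\varepsilon$. Excluding $k$ through row 2 takes about $1/\varepsilon$ stages, each costing about 1. For $\varepsilon=(\log n)^{-1/2}$, both methods cost about $\sqrt{\log n}$.

## 5 Certainty Equivalence with an Information Bonus

The strategy plays an optimal action for an estimated parameter whenever the evidence against all higher values is strong. Otherwise it *probes*, using the estimated game with a bonus for information. The bonus is paid at a rate just above the critical rate (2.2).

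Two precautions are needed. First, player 2 may prolong probing by withholding information. The evidence required of the estimate therefore grows with the number of probing stages. Second, parameters with equal values may have different learning costs, so the estimate favors the cheaper ones.

Partition $\Theta$ into *classes* of equal value. Define the *rank*
$$r(\theta)=\#\{\theta'\in\Theta:\alpha(\theta')+b(\theta')<\alpha(\theta)+b(\theta)\}.$$
By Lemma 3.1(ii), this orders parameters first by $\alpha$ and then by $b$. If $\alpha(\theta)=0$ then $r(\theta)=0$. Set
$$K_t=t\ell_t^2,\qquad \rho=\frac\delta{2D},\qquad u_t(\theta)=\begin{cases}\ell_t^2,&\alpha(\theta)=0,\\ \ell_t,&0<\alpha(\theta)<1,\\ \ell_t^{1/2},&\alpha(\theta)=1.\end{cases}$$

**Strategy $\sigma^*$:** At stage $t$, let $N_t$ be one plus the number of earlier probing stages, and let $Q_t=\min\{K_t,N_t^4\}$. Ties are broken by a fixed rule.

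1. In each class choose a *leader*, namely a maximizer of $\ell_t^{-2r(\theta)}\lambda_{t-1}(\theta)$.

2. Call a leader $\theta$ *acceptable* if $\lambda_{t-1}(\theta)>0$ and $\lambda_{t-1}(\theta)\ge Q_t\lambda_{t-1}(k)$ for all $k\in H(\theta)$. Let $\theta_t$ be the acceptable leader of lowest value.

3. If $\lambda_{t-1}(\theta_t)\ge K_t\lambda_{t-1}(k)$ for all $k\in H(\theta_t)$, play $x_t=x^*(\theta_t)$.

4. Otherwise $t$ is a probing stage. With $\theta=\theta_t$ and $u=u_t(\theta)$, let
$$B_t=\pi_\theta(u)\sum_{k\in H(\theta)}w_t^\theta(k)\,I^u_{\theta,k}.$$
Choose $\tilde x_t$ optimal in $A_\theta+B_t$, and play $x_t=(1-\rho)x^*(\theta)+\rho\tilde x_t$.

An acceptable leader exists: take the highest class that has a member of positive likelihood. Histories on which all likelihoods vanish never occur. At a probing stage some $k\in H(\theta_t)$ has positive likelihood, so the weights (3.5) sum to one.

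By Lemma 3.1(iv), there are $\gamma\in(0,\delta/2]$ and $q>0$ such that
$$\rho\,\psi_\theta(u_t(\theta))\ge\gamma_t:=\gamma\ell_t^{-q}$$
for all $t$ and all $\theta$ with $H(\theta)\ne\emptyset$. At a probing stage $d_{\theta_t}(x_t,j)\le\rho\,d_{\theta_t}(\tilde x_t,j)$ and $B_t\ge0$. Hence, for every $j$,
$$d_{\theta_t}(x_t,j)\le\delta/2,\qquad d_{\theta_t}(x_t,j)\le B_t(x_t,j)-\gamma_t.\tag{5.1}$$

Given the true parameter $\theta_0$, call stage $t$ *low*, *level* or *high* according as $v(\theta_t)$ is smaller than, equal to, or larger than $v(\theta_0)$. The estimator has the following properties.

**Lemma 5.1** *Almost surely:*

*(i) At a low stage, $-\Lambda_{t-1}(\theta_t)\ge4\log N_t$ if the stage is probing, and $-\Lambda_{t-1}(\theta_t)\ge\log K_t$ otherwise.*

*(ii) At a level stage, $\Lambda_{t-1}(\theta_t)\le2(r(\theta_0)-r(\theta_t))\log\ell_t$. If the stage is also probing, then $\Omega_t$ occurs.*

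*(iii) At a high stage, $\Lambda_{t-1}(\theta_t)\le C\ell_t$, and some $k\in H(\theta_0)$ satisfies*
$$\Lambda_{t-1}(k)\le4\log N_t+2|\Theta|\log\ell_t.$$

**Proof:** Write $\lambda=\lambda_{t-1}$.

(i) Here $\theta_0\in H(\theta_t)$. At a probing stage the test in step 2 succeeds and the test in step 3 fails. So $Q_t<K_t$, that is, $Q_t=N_t^4$. The two claims follow from these two tests.

(ii) The first claim holds because $\theta_t$ leads the class of $\theta_0$. At a probing stage, $\lambda(\theta_t)<K_t\lambda(k)$ for some $k\in H(\theta_0)$. Then $\Lambda_{t-1}(k)\le\log K_t+2|\Theta|\log\ell_t=U_t$.

(iii) Suppose $\lambda(\theta)>0$ and $v(\theta)<v(\theta_t)$. The leader of the class of $\theta$ has likelihood at least $\ell_t^{-2|\Theta|}\lambda(\theta)$, and it is not acceptable. So some $k\in H(\theta)$ satisfies
$$\lambda(k)\ge Q_t^{-1}\ell_t^{-2|\Theta|}\lambda(\theta).$$
Taking $\theta=\theta_0$ proves the second claim.

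Starting from $\theta_0$ and repeating this step at most $|\Theta|$ times, we reach some $k'$ with $v(k')\ge v(\theta_t)$. Since $Q_t\le K_t$, we have $\Lambda_{t-1}(k')\le C\ell_t$. Since $\theta_t$ is an acceptable leader, $\lambda(\theta_t)\ge\ell_t^{-2|\Theta|}\lambda(k')$. This proves the first claim. □

We can now state the main result.

**Theorem 5.1** *In every finite model there are $C<\infty$ and $\nu<1$ such that, for all $\theta_0\in\Theta$ and $n\ge1$:*

*(i) $L_n^{\sigma^*}(\theta_0)\le C(1+\log n)^{\alpha(\theta_0)}$.*

*(ii) $L_n^{\sigma^*}(\theta_0)\le b(\theta_0)\log n+C(1+\log n)^\nu$.*

*With common supports one may take $\nu=1/2$.*

The proof is given in the next section. We first record the consequences. Call $\sigma$ *uniformly good* if $L_n^\sigma(\theta)=O(n^\epsilon)$ for all $\theta$ and all $\epsilon>0$.

**Corollary 5.2**

*(i) If $\alpha(\theta)>0$, every uniformly good strategy satisfies*
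$$\liminf_{n\to\infty}\frac{L_n^\sigma(\theta)}{(\log n)^{\alpha(\theta)}}>0,\qquad\liminf_{n\to\infty}\frac{L_n^\sigma(\theta)}{\log n}\ge b(\theta).$$
*Thus $\sigma^*$ has the optimal exponent and the optimal coefficient of $\log n$ at every parameter.*

*(ii) A strategy with bounded loss at all parameters exists if and only if every $W_\theta$ is bounded. With common supports, this means that (4.3) holds for all $\theta$.*

*(iii) Let the parameter be drawn from a prior $P$ of full support and told to player 2. Let $V_n$ be the value of the resulting $n$-stage game with average payoff. If $\alpha^*=\max_\theta\alpha(\theta)>0$, then for large $n$,*
$$c\,\frac{(\log n)^{\alpha^*}}n\le\sum_\theta P(\theta)v(\theta)-V_n\le C\,\frac{(\log n)^{\alpha^*}}n ,$$
*with constants depending on $P$.*

**Proof:** Parts (i) and (ii) combine Theorems 4.1 and 5.1 with Lemma 3.1(ii) and Proposition 4.3. In (iii), the middle expression equals $n^{-1}\min_\sigma\sum_\theta P(\theta)L_n^\sigma(\theta)$. Theorem 5.1 gives the upper bound. A minimizing strategy therefore has loss $O(\ell_n)$ at each parameter, and Theorem 4.1(i) gives the lower bound. □

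The examples of Proposition 4.2 show that both theorems of [15] quoted in the introduction are strictly improved.

For $0<g<s$, the value-biased strategy of [15] plays $x^*(k)$ until the likelihood ratio against $k$ exceeds a threshold, which is eventually at least $t$. Here $x^*(k)$ is uniform on rows $1,\dots,s$. At other times it plays row 0, which gives no information. Against column 1, each use of $x^*(k)$ costs $1/s$ under $\theta$ and at most doubles the ratio. The loss is therefore at least $c\log n$, whereas $\sigma^*$ loses $O((\log n)^{g/s})$.

For $g=0$, the loss of $\sigma^*$ is bounded. Yet the only optimal action under $\theta$ is row 0, which yields neither surplus nor information, so condition $C_2$ of [15] fails.

## 6 Proof of Theorem 5.1

Fix $\theta_0$ and any strategy $\tau$, and let player 1 use $\sigma^*$. Sums over stages run up to $n$ unless stated otherwise. Put $\chi_t=\chi_{\theta_0,\theta_t}(i_t,j_t)$. Call a stage *credited* if it is high, or if it is level and probing.

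By (2.1) and (5.1), the one-stage loss $d_{\theta_0}(x_t,j)$ is at most:

- $D$, at a low stage;
- $D\chi_{\theta_0,\theta_t}(x_t,j)-\delta/2$, at a high stage;
- $D\chi_{\theta_0,\theta_t}(x_t,j)$, at a level stage without probing;
- $D\chi_{\theta_0,\theta_t}(x_t,j)+B_t(x_t,j)-\gamma_t$, at a level probing stage.

For $\theta$ in the class of $\theta_0$, define
$$X_n(\theta)=E\sum_t\chi_t\mathbf 1\{\theta_t=\theta\},\qquad \mathcal B_n(\theta)=E\sum_{t\text{ probing}}B_t(i_t,j_t)\mathbf 1\{\theta_t=\theta\}.$$
Also let
$$\Delta_n=D\sum_{t\text{ high}}\chi_t-\sum_{t\text{ credited}}\gamma_t .$$
Since $\gamma_t\le\delta/2$, the four bounds above give
$$E\sum_td_{\theta_0}(i_t,j_t)\le D\,E\#\{\text{low stages}\}+E\Delta_n+\sum_{\theta:\,v(\theta)=v(\theta_0)}\big(DX_n(\theta)+\mathcal B_n(\theta)\big).\tag{6.1}$$
Lemma 5.1(ii) and (3.4) immediately yield
$$X_n(\theta)\le C\big(1+(r(\theta_0)-r(\theta))^+\log\ell_n\big).\tag{6.2}$$
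The remaining terms are treated in three lemmas.

**Lemma 6.1** *There are at most $e^{R/4}$ low probing stages. The expected number of all low stages is at most $C$.*

**Proof:** At a low probing stage, Lemma 5.1(i) and (3.3) give $4\log N_t\le R$. Distinct probing stages have distinct values of $N_t$, which proves the first claim.

Likelihood ratios against $\theta_0$ have mean at most one. By Lemma 5.1(i) and Markov's inequality, stage $t$ is low and not probing with probability at most $|\Theta|/K_t$. This is summable, and $Ee^{R/4}\le C$. □

The next lemma shows that the small credits $\gamma_t$ pay for the high stages. Paying for information out of surplus is also the idea of [15, Section 6]. Here the surplus per stage tends to zero, and we argue pathwise.

**Lemma 6.2** *Almost surely $\Delta_n\le C(1+R)$. Hence $E\Delta_n\le C$.*

**Proof:** If there is no high stage up to $n$, then $\Delta_n\le0$. Otherwise let $T$ be the last one, and let $M\ge1$ be the number of credited stages up to $T$. Apply Lemma 5.1(iii) and (3.4) to each possible value of $\theta_t$. This gives
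$$\Delta_n\le C(R+\ell_T)-\gamma M\ell_T^{-q}.\tag{6.3}$$
Put $z=1+R+\log M$. We claim that $\ell_T\le Cz$.

Let $s$ be the last stage before $T$ that is neither high nor probing, with $s=0$ if there is none. Every stage in $(s,T]$, and every probing stage, is either credited or low and probing. By Lemma 6.1,
$$\max\{T-s,\ N_T\}\le M+e^{R/4}\le e^z.\tag{6.4}$$
Let $k\in H(\theta_0)$ be the parameter given by Lemma 5.1(iii) at stage $T$. Then $\lambda_{T-1}(k)>0$, and by (3.3),
$$c_0m_{T-1}(k)\le R+4z+2|\Theta|\log\ell_T .$$

Suppose $s\ge1$. Then $k\in H(\theta_s)$, and the test in step 3 succeeded at stage $s$. Using (3.2) and (3.3),
$$\log s\le\log K_s\le\Lambda_{s-1}(k)-\Lambda_{s-1}(\theta_s)\le C_0m_{T-1}(k)+R\le C(z+\log\ell_T).$$
Together with (6.4), this gives $\ell_T\le C(z+\log\ell_T)$. The same bound follows from (6.4) alone if $s=0$. Since $C\log\ell\le\ell/2+C'$ for $\ell\ge1$, the claim follows.

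Now (6.3) becomes $\Delta_n\le Cz-cMz^{-q}$. If $\log M\le1+R$, this is at most $2C(1+R)$. Otherwise $M\ge e^{z/2}$, and
$$\Delta_n\le\sup_{z\ge1}\big(Cz-ce^{z/2}z^{-q}\big)<\infty.\qquad\square$$

It remains to bound the bonuses. If $H(\theta_0)$ is empty there are no level probing stages, so we assume it is nonempty.

**Lemma 6.3** *Let $\theta$ range over the class of $\theta_0$.*

*(i) If $r(\theta)\le r(\theta_0)$ and $\alpha(\theta)<1$, then*
$$\mathcal B_n(\theta)\le C\ell_n^{\alpha(\theta)}\big(1+(r(\theta_0)-r(\theta))\log\ell_n\big).$$

*(ii) The sum of $\mathcal B_n(\theta)$ over those $\theta$ with $r(\theta)\le r(\theta_0)$ and $\alpha(\theta)=1$ is at most*
$$b(\theta_0)\ell_n+C\ell_n^{1-\kappa/2}+C\ell_n^{1/2}(1+\log\ell_n).$$
*With common supports, the last term may be replaced by $C(1+\log\ell_n)$.*

*(iii) If $r(\theta)>r(\theta_0)$, then $\mathcal B_n(\theta)\le C$.*

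**Proof:** Let $\omega_n(\theta)$ be the largest entry of the matrices $\pi_\theta(u_t(\theta))I_{\theta,k}^{u_t(\theta)}$, over $t\le n$ and $k\in H(\theta)$. By Lemma 3.1(i),
$$\omega_n(\theta)\le1+W_\theta(u_n(\theta)).$$
With common supports we also have $\omega_n(\theta)\le C$.

Consider a probing stage with $\theta_t=\theta$. The weights $w_t^\theta$ and $w_t^{\theta_0}$ coincide. If $\chi_t=0$, then $I_{\theta,k}(i_t,j_t)=I_{\theta_0,k}(i_t,j_t)$ for all $k$. If $\chi_t=1$, the bonus is at most $\omega_n(\theta)$. In either case,
$$B_t(i_t,j_t)\le\pi_\theta(u_t(\theta))F_t+\omega_n(\theta)(F_t^\infty+\chi_t).$$
Put $\beta_t(\theta)=E[F_t\mathbf 1\{t\text{ probing},\ \theta_t=\theta\}]$. Lemmas 3.3 and 5.1(ii) give, for all $n$,
$$\mathcal B_n(\theta)\le\sum_{t\le n}\pi_\theta(u_t(\theta))\beta_t(\theta)+\omega_n(\theta)\big(C+X_n(\theta)\big),\tag{6.5}$$
$$\sum_{\theta:\,v(\theta)=v(\theta_0)}\ \sum_{t\le n}\beta_t(\theta)\le\ell_n+C\ell_n^{1/2}.\tag{6.6}$$

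(i) If $\alpha(\theta)=0$, then $\pi_\theta(u_t(\theta))\le C\ell_t^{-2}$ and $\omega_n(\theta)\le C$. If $0<\alpha(\theta)<1$, then $\pi_\theta(u_t(\theta))\le C\ell_t^{\alpha(\theta)-1}$ and $\omega_n(\theta)\le C\ell_n^{\alpha(\theta)}$. Insert these bounds and (6.2) in (6.5). By (6.6), rule (3.1) applies, with $\xi=-1$ in the first case and $\xi=\alpha(\theta)$ in the second.

(ii) These parameters satisfy $b(\theta)\le b(\theta_0)$. Lemma 3.1 gives
$$\pi_\theta(u_t(\theta))\le b(\theta_0)+C\ell_t^{-\kappa/2},\qquad\omega_n(\theta)\le C\ell_n^{1/2}.$$
Sum (6.5) over them, and use (6.2), (6.6), and (3.1) with $\xi=1-\kappa/2$. With common supports, use $\omega_n(\theta)\le C$ instead.

(iii) Let $Y_t=B_t(i_t,j_t)$ if $t$ is probing and $\theta_t=\theta$, and let $Y_t=0$ otherwise. This is a nonnegative function of $(h_t,i_t,j_t)$. When $\theta_t=\theta$, step 1 gives $\lambda_{t-1}(\theta_0)\le\ell_t^{-2}\lambda_{t-1}(\theta)$. Changing the parameter while keeping both strategies fixed, we get
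$$E_{\theta_0}^{\sigma^*,\tau}Y_t\le\ell_t^{-2}\,E_\theta^{\sigma^*,\tau}Y_t .$$
Parts (i) and (ii) hold for every true parameter and every strategy of player 2. With $\theta$ as the true parameter, they give $\sum_{t\le n}E_\theta^{\sigma^*,\tau}Y_t\le C\ell_n$ for all $n$. Rule (3.1) with $\xi=-1$ proves (iii). □

We now complete the proof of Theorem 5.1. By (6.1), (6.2) and Lemmas 6.1, 6.2 and 6.3(iii),
$$E\sum_{t\le n}d_{\theta_0}(i_t,j_t)\le C+Cr(\theta_0)\log\ell_n+\sum_{\substack{\theta:\ v(\theta)=v(\theta_0)\\ r(\theta)\le r(\theta_0)}}\mathcal B_n(\theta).\tag{6.7}$$

If $\alpha(\theta_0)=0$, then $r(\theta_0)=0$ and every $\theta$ in the sum has $\alpha(\theta)=0$. By Lemma 6.3(i), the right side is bounded.

If $0<\alpha(\theta_0)<1$, each $\theta$ in the sum has either the same rank and exponent as $\theta_0$, or a strictly smaller exponent. In the second case $\ell_n^{\alpha(\theta)}\log\ell_n\le C\ell_n^{\alpha(\theta_0)}$. So Lemma 6.3(i) bounds the right side by $C\ell_n^{\alpha(\theta_0)}$.

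Finally, choose $\nu<1$ larger than $1-\kappa/2$ and larger than every exponent $\alpha(\theta)$ that is less than 1. In particular $\nu>1/2$. If $\alpha(\theta_0)=1$, Lemma 6.3(i) and (ii) bound the right side by $b(\theta_0)\ell_n+C\ell_n^\nu$. With common supports, $\kappa=1$ and all exponents are 0 or 1, so the same estimates give $\nu=1/2$.

Thus both assertions hold in all three cases. No constant depends on $\tau$, so we may maximize over $\tau$. □

## 7 Concluding Remarks

In the finite model, the optimal order of the worst-case loss is determined by the one-stage problem (2.2), with divergences truncated at $\log n$. The resulting orders are exactly the powers $(\log n)^\alpha$ with $\alpha\in[0,1]$ rational. They can be attained simultaneously at all parameters, without knowledge of the horizon.

Two questions are left open. For $0<\alpha(\theta)<1$ our bounds agree only up to a constant factor, and we do not know whether one strategy can attain the best factor at all horizons. For $\alpha(\theta)=1$ the leading coefficient is exact, but we have not determined the exact second-order term.
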